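# The Implicit Bias of AdaGrad on Separable Data Is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In separable logistic regression, AdaGrad converges in direction to a weighted max-margin classifier whose weights are produced by the run itself. We ask whether the run can be removed from this description. For every fixed learning rate and stability constant, we prove that it is PSPACE-hard to decide whether the asymptotic directions of AdaGrad and gradient descent are almost equal or almost orthogonal. This holds with full gradients, a convex loss, and steps so small that the loss always decreases. Consequently, unless $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$, no efficiently evaluable objective describes the implicit bias of AdaGrad to within $40^\circ$, even if the objective is nonconvex and depends on the data.

## 1 Introduction

A theorem on implicit bias replaces an infinite training run by a problem that can be studied without the run. On separable data, gradient descent (GD) converges in direction to the hard-margin SVM solution (Soudry et al., 2018). Full-batch Adam, with decaying steps and no stability constant, maximizes the $\ell_\infty$ margin (Zhang et al., 2024). Both problems are written directly in terms of the data and can be solved in polynomial time.

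For AdaGrad (Duchi et al., 2011) this program is incomplete. Wilson et al. (2017) observed that adaptive methods can generalize worse than GD. Gunasekar et al. (2018) showed that the accumulated squared gradients of AdaGrad stay bounded on separable data, so that early iterations keep their influence. Qian and Qian (2019) proved that the direction converges to the solution of a weighted SVM problem, and Wang et al. (2021) extended this description to homogeneous networks. The weights are determined by the limit $\boldsymbol h_\infty$ of the adaptive learning rates, which is defined through the whole trajectory. Qian and Qian found the direction in special cases and gave sufficient conditions for it to equal that of GD. To say in general which classifier AdaGrad selects, one would have to eliminate $\boldsymbol h_\infty$, at least approximately. We show that this is intractable.

Two lines of earlier work are close to ours. The first proves that certain algorithms have no implicit regularizer of a prescribed kind (Dauber et al., 2020; Vardi and Shamir, 2021). Most recently, Gronich and Vardi (2026) used a converging preconditioner to exclude data-independent convex regularizers for Adam on deep linear networks. The second proves PSPACE-hardness of predicting an algorithm, such as the simplex method (Fearnley and Savani, 2015) or online gradient descent on a cyclic sequence of examples (Chatziafratis et al., 2019). In our setting there is no pivoting rule or order of examples to drive a computation. Moreover, the answer must survive the normalization of iterates that tend to infinity.

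### 1.1 Our Contribution

- We prove that, for all fixed rational hyperparameters $\eta,\epsilon>0$, it is PSPACE-hard to decide whether AdaGrad and GD have almost equal or almost orthogonal asymptotic directions (Theorem 3.1).
- We deduce that AdaGrad has no efficiently evaluable variational description, even an approximate and data-dependent one, unless the polynomial hierarchy collapses (Proposition 3.1).
- We construct an amplifier out of the adaptive learning rates. Two identities reduce a block of examples to an explicit scalar map with an unstable fixed point. Iterating the block turns an exponentially small difference in one accumulator into almost a right angle between classifiers.

### 1.2 Paper Organization

Section 2 fixes the setting. Section 3 constructs the dataset, states the lemmas that describe the run, and derives the main theorem and its consequences. Section 4 discusses limitations and open questions. All proofs are in the Appendix.

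## 2 Problem Setup

We absorb the labels into the features, so a dataset is a list $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathbb R^p$. The empirical loss is
$$\mathcal L(\boldsymbol w)=\sum_{n=1}^N l(\boldsymbol w^T\boldsymbol x_n),\qquad l(u)=\log(1+e^{-u}).$$
Put $f=-l'$. We call $\boldsymbol w^T\boldsymbol x_n$ the *margin* of example $n$ and $f(\boldsymbol w^T\boldsymbol x_n)\in(0,1)$ its *weight*.

Fix rational numbers $\eta,\epsilon>0$. With $\boldsymbol g(t)=\nabla\mathcal L(\boldsymbol w(t))$ and $\odot$ the element-wise product, the AdaGrad iterates are
$$\boldsymbol w(t+1)=\boldsymbol w(t)-\eta\,\boldsymbol h(t)\odot\boldsymbol g(t),\qquad h_i(t)=\Big(\epsilon+\sum_{\tau\le t}g_i(\tau)^2\Big)^{-1/2}.\tag{1}$$

**Assumption 1.** Some vector has a positive margin on every example.

**Assumption 2.** $\eta\beta\le\sqrt\epsilon$, where $\beta$ is the Lipschitz constant of $\nabla\mathcal L$.

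**Assumption 3.** $\|\boldsymbol w(0)\|_\infty\le1$.

**Theorem 2.1** (Qian and Qian, 2019). *Under Assumptions 1 and 2, $\boldsymbol h(t)$ converges to a positive vector $\boldsymbol h_\infty$, and $\boldsymbol w(t)/\|\boldsymbol w(t)\|$ converges to $\boldsymbol w_A=\widetilde{\boldsymbol w}/\|\widetilde{\boldsymbol w}\|$, where*
$$\widetilde{\boldsymbol w}=\operatorname*{arg\,min}_{\boldsymbol w^T\boldsymbol x_n\ge1\ \forall n}\ \sum_i w_i^2/h_{\infty,i}.\tag{2}$$

The asymptotic direction $\boldsymbol w_G$ of GD with a small step size is given by (2) with all $h_{\infty,i}=1$ (Soudry et al., 2018). That program can be solved exactly in polynomial time (Kozlov et al., 1980). Our question is whether $\boldsymbol w_A$ can likewise be obtained from the data, given as rational numbers in binary.

## 3 The Hardness of the Asymptotic Direction

### 3.1 Two Identities for the Adaptive Learning Rates

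Define the steps and the normalized *accumulators* by
$$\boldsymbol v(t)=\boldsymbol w(t+1)-\boldsymbol w(t),\qquad s_i(t)=\Big(1+\epsilon^{-1}\sum_{\tau<t}g_i(\tau)^2\Big)^{1/2}.$$
With $\kappa=\eta/\sqrt\epsilon$, the update (1) reads $v_i(t)=-\kappa g_i(t)/s_i(t+1)$. The next lemma gives the small-step forms of two standard estimates for AdaGrad (Duchi et al., 2011; Ward et al., 2019).

**Lemma 3.1.** *Suppose that $\kappa\beta\le\theta$ and $\|\boldsymbol v(t)\|_\infty^2\le\theta\eta^2$ for all $t$, where $\theta\le1/4$. Then the loss decreases, and for $t'\le t''$,*
$$\sum_i\big(s_i(t'')-s_i(t')\big)=(1+O(\theta))\,\frac{\mathcal L(\boldsymbol w(t'))-\mathcal L(\boldsymbol w(t''))}{2\eta\sqrt\epsilon},\tag{3}$$
$$\log\frac{s_i(t'')}{s_i(t')}=\frac{1+O(\theta)}{2\eta^2}\sum_{t'\le t<t''}v_i(t)^2.\tag{4}$$
*The implied constants are absolute.*

Thus the decrease of the loss fixes the total growth of the accumulators, and the relative speeds of the coordinates fix how this growth is shared.

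### 3.2 Evaluating a Formula with Linear Inequalities

A *network* has two inputs $b,c$, variables $y_1,\dots,y_J$, and a list of *walls*. Each wall belongs to one variable $y_j$. It is either a lower wall $y_j\ge A$ or an upper wall $y_j\le A$, where $A$ is an integer linear form in $b,c,y_1,\dots,y_{j-1}$. We write the wall as $W\ge0$, with $W=y_j-A$ or $W=A-y_j$ respectively. Every variable has walls of both kinds.

A *motion* is a continuous piecewise linear path $Y(\tau)$, $\tau\ge0$, with $Y(0)=0$ and the following properties.

- All walls hold at $(b,c,y)=(1,\tau,Y(\tau))$.
- On each piece where $Y_j$ increases, one of its lower walls is tight. On each piece where it decreases, one of its upper walls is tight.

Each variable therefore stays still until a wall pushes it. This is the play operator of Krasnosel'skii and Pokrovskii (1989), a one-dimensional case of the sweeping process of Moreau (1977).

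Deciding the truth of a closed quantified Boolean formula $\Phi$ in prenex conjunctive normal form is PSPACE-complete (Stockmeyer and Meyer, 1973).

**Lemma 3.2.** *From $\Phi$ one can construct in polynomial time a network that has a motion $Y$ with the following properties. The last variable $y_J$ has exactly two lower walls, the* trigger *$W_*\ge0$ and its* twin *$W_*+c\ge0$.*

*(i) If $\Phi$ is true, then $Y_J(\tau)=1$ for $\tau\ge3$.*

*(ii) If $\Phi$ is false, then $W_*\ge1$ throughout the motion.*

### 3.3 Construction of the Dataset

Let $k$ be an integer that bounds $J$, the number of walls, and the $\ell_1$ norm of the coefficients of each $W$. Throughout, $k$ is sufficiently large in terms of $\eta$ and $\epsilon$. From now on, $O(\cdot)$ hides constants depending on $\eta,\epsilon$. The symbols $\lesssim$ and $O^*(\cdot)$ also hide a fixed power of $k$. Set
$$Q=2^k,\quad G_j=Q^{3j},\quad M=Q^{3J+3},\quad \sigma=M^{-3(J+1)},$$
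$$\Delta=\sigma^{33},\quad\delta=\sigma^{50},\quad\zeta=\sigma^{200},\quad K=2k^4+1,\quad T_r=\zeta^{-(8r+4)}.$$

Let $\lambda$ be the least positive integer with $R:=4^{\lambda^2}\ge k^{36}$. Then $R=k^{36+o(1)}$. Put $H=\lceil R^{4/5}\rceil$, and choose an integer $\mu$ such that
$$E:=\frac{\mu\log2}{4\eta\sqrt\epsilon}=4R+O(1).$$
For $a,s>0$, let $F_a(s)$ be the unique solution $F\in(1,E+1)$ of
$$s\big(F^{1/a^2}-1\big)+F-1=E.\tag{5}$$
This is a continuous decreasing function of $s$. Let $s_*$ be the fixed point of $F_\lambda$, and define $\lambda_\circ$ by $F_{\lambda_\circ}(1+2\Delta)=s_*$. Let $\lambda_1$ be a rational approximation of $\lambda_\circ$ to within $\zeta$, and let $\lambda_r=\lambda$ for $r\ge2$. Lemma A.2 shows that $\lambda_1=1+o(1)$ and that it can be computed in polynomial time.

**Coordinates.** The coordinates of $\boldsymbol w$ are indexed by $1,\dots,J$, by four symbols $S,B,C,U$, and by pairs $r^+,r^-$ for $0\le r\le K$. Put
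$$\sigma_j=M^{-3(J+1-j)},\quad\sigma_S=\sigma,\quad\sigma_B=\sigma^2,\quad\sigma_C=\sigma^8.$$
We use the linear forms
$$y_i=\zeta\sigma_iw_i\quad(i\in\{1,\dots,J,S,B,C\}),$$
$$u_r=\tfrac12(w_{r^+}+w_{r^-}),\qquad q_r=\tfrac12(w_{r^+}-w_{r^-}),\qquad z=\zeta\sigma_Cq_0.$$

**Examples.** We specify each example by its margin, a linear form in $\boldsymbol w$.

- *Stage 0.* Each wall $W$ of $y_j$ gives the example $W(y_B,y_C,y_1,\dots,y_j)+G_jy_S$. We add $z$ to the trigger and $-z$ to its twin. There are also three *drivers*,
$$y_S,\qquad y_B/M+y_C,\qquad y_C/M^2.$$
- *Stage $r$, for $1\le r\le K$.* There are four *links*,
$$\pm\zeta^{4r-1}q_{r-1},\qquad\pm\zeta^{4r-1}(q_r-\lambda_ru_{r-1}),$$
and $\mu$ copies of the driver $\zeta^{4r+1}u_{r-1}$.
- *The last example* $\boldsymbol x_\star$ has margin $T_K^{-1}\big(w_U+H(w_{K^+}+w_{K^-})\big)$.

Finally, we add the term $R^2T_K^{-1}w_U$ to every example except $\boldsymbol x_\star$.

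The dataset can be written down in time polynomial in $k$. It is separated by the coordinate vector $\boldsymbol e_U$. All its entries are at most $\zeta$ in absolute value, so $\beta\lesssim\zeta^2$ and $\|\boldsymbol v(t)\|\lesssim\zeta$. Hence Assumptions 1 and 2 hold, and Lemma 3.1 applies with $\theta=\zeta$. All the statements below hold for every initialization satisfying Assumption 3.

### 3.4 Recording and Amplifying the Answer

Until time $T_0$, only stage 0 matters. First $y_S$ grows and opens a gap between opposite walls. Then $y_B$ grows and becomes the unit of length. Finally $y_C$ grows, switches off the driver of $y_B$, and acts as the clock. Later variables have much larger features than earlier ones, so each wall moves its own variable and barely disturbs the others.

Before the clock starts, the trigger and its twin give almost cancelling gradients on pair 0. Afterwards the trigger gives a noticeable gradient only if $\Phi$ is true. Write $A_r=s_{r^+}(T_r)$.

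**Lemma 3.3.** *If $\Phi$ is true, then $A_0\ge1+3\Delta$. If $\Phi$ is false, then $A_0\le1+\Delta$.*

A difference this small has almost no effect on the solution of (2). The remaining stages enlarge it.

Between times $T_{r-1}$ and $T_r$, the links force pair $r$ to move $\lambda_r$ times as fast as pair $r-1$. By (4), if the accumulators of pair $r$ grow from $1$ to $F$, those of pair $r-1$ are multiplied by $F^{1/\lambda_r^2}$. The drivers release a loss of $\mu\log2$, so (3) gives equation (5). Each pair is written through its difference $q_r$ and read through its mean $u_r$, so the finished stages do not obstruct the next one.

**Lemma 3.4.** *For $1\le r\le K$ we have $|A_r-F_{\lambda_r}(A_{r-1})|\lesssim\delta$. Moreover, $|s_{K^-}(T_K)-A_K|\lesssim\zeta$ and $\mathcal L(\boldsymbol w(T_K))=O(K)$.*

**Example 3.1.** Take $a=2$ and $E=1023$ in (5). Then $s=256$ is a fixed point, and the slope there is $-3/2$. A larger old accumulator absorbs more of the released loss and leaves less for the new one. The deviation changes sign and grows.

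**Lemma 3.5.** *If $\Phi$ is true, then $R^{1/3}\le A_K\le R^{3/5}$. If $\Phi$ is false, then $A_K\ge R$.*

The loss remaining at time $T_K$ is too small to erase this gap. Put $\boldsymbol e_{\rm out}=(\boldsymbol e_{K^+}+\boldsymbol e_{K^-})/\sqrt2$, a unit vector orthogonal to $\boldsymbol e_U$.

**Theorem 3.1.** *Fix rational $\eta,\epsilon>0$. Given $\Phi$ and $k$ as above, one can construct in time polynomial in $|\Phi|$ and $k$ a rational dataset in the unit ball that satisfies Assumptions 1 and 2. For every initialization satisfying Assumption 3, we have $\|\boldsymbol w_G-\boldsymbol e_{\rm out}\|\le1/k$ and*
$$\|\boldsymbol w_A-\boldsymbol e_{\rm out}\|\le1/k\ \text{ if $\Phi$ is true},\qquad \|\boldsymbol w_A-\boldsymbol e_U\|\le1/k\ \text{ if $\Phi$ is false}.$$
*In particular, for every fixed $\alpha\in(0,1/2)$, it is PSPACE-hard to distinguish $\boldsymbol w_A^T\boldsymbol w_G\ge1-\alpha$ from $|\boldsymbol w_A^T\boldsymbol w_G|\le\alpha$.*

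### 3.5 Consequences for the Asymptotic Direction

#### 3.5.1 Variational Descriptions

Fix $\boldsymbol w(0)=\boldsymbol0$. An *efficient objective* is a rational-valued function $\mathcal R(X,\boldsymbol w)$ that is computable in polynomial time. Here $X$ is a dataset, and $\boldsymbol w$ ranges over the nonzero rational vectors whose bit length is at most a fixed polynomial in that of $X$. The objective may depend on $\eta$ and $\epsilon$, and it need not be convex or continuous. Efficiently testable constraints can be included as penalties.

**Proposition 3.1.** *Suppose that, on every dataset satisfying Assumptions 1 and 2, every minimizer of an efficient objective makes an angle of at most $40^\circ$ with $\boldsymbol w_A$. Then $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$. If a minimizer can also be found in polynomial time, then $\mathrm{PSPACE}=\mathrm P$.*

#### 3.5.2 Prediction of a Single Label

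Consider the test point $\boldsymbol x=\boldsymbol e_{K^+}-\boldsymbol e_U$. By Theorem 3.1, $\boldsymbol w_A^T\boldsymbol x\ge1/2$ if $\Phi$ is true, and $\boldsymbol w_A^T\boldsymbol x\le-1/2$ otherwise. Predicting the limiting label is therefore PSPACE-hard even for a point far from the decision boundary.

#### 3.5.3 Effect of the Learning Rate

Gunasekar et al. (2018) argued that the direction depends on the step size, and Qian and Qian (2019) asked whether it actually changes. On our datasets it changes by almost a right angle.

**Proposition 3.2.** *On the dataset built from a false formula, the learning rate $\eta'=k^2N/\sqrt\epsilon$ also satisfies Assumption 2. Its asymptotic direction is within $1/k$ of $\boldsymbol e_{\rm out}$, whereas that of $\eta$ is within $1/k$ of $\boldsymbol e_U$.*

## 4 Conclusion

The weighted SVM description of AdaGrad contains a quantity defined by the trajectory. We have shown that, under standard complexity assumptions, no efficiently evaluable description can do without such a quantity, even approximately. This already holds for a linear model, a convex loss and fixed hyperparameters.

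The result concerns the worst case and the exact iteration (1). Our datasets have exponentially small margin, and the computation takes exponentially many steps. The description of GD is unaffected by such conditioning, but useful descriptions of AdaGrad may still exist for well-conditioned or random data. We do not know whether approximating $\boldsymbol w_A$ belongs to PSPACE. We also leave open the mini-batch and full-matrix versions.

## References

- V. Chatziafratis, T. Roughgarden, J. R. Wang. On the computational power of online gradient descent. COLT, 2019.
- A. Dauber, M. Feder, T. Koren, R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. NeurIPS, 2020.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
- J. Fearnley, R. Savani. The complexity of the simplex method. STOC, 2015.
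- E. Gronich, G. Vardi. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026.
- S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.
- M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys., 1980.
- M. A. Krasnosel'skii, A. V. Pokrovskii. *Systems with Hysteresis.* Springer, 1989.
- J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. J. Differential Equations, 1977.
- Q. Qian, X. Qian. The implicit bias of AdaGrad on separable data. NeurIPS, 2019.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
- L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. STOC, 1973.
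- G. Vardi, O. Shamir. Implicit regularization in ReLU networks with the square loss. COLT, 2021.
- B. Wang, Q. Meng, W. Chen, T.-Y. Liu. The implicit bias for adaptive optimization algorithms on homogeneous neural networks. ICML, 2021.
- R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. ICML, 2019.
- A. C. Wilson, R. Roelofs, M. Stern, N. Srebro, B. Recht. The marginal value of adaptive gradient methods in machine learning. NeurIPS, 2017.
- C. Zhang, D. Zou, Y. Cao. The implicit bias of Adam on separable data. NeurIPS, 2024.

## Appendix

We abbreviate $\mathcal L(t)=\mathcal L(\boldsymbol w(t))$.

***Proof of Theorem 2.1.*** For completeness we give the usual argument for steepest descent (cf. Gunasekar et al., 2018). Assumption 2 gives $\mathcal L(t)-\mathcal L(t+1)\ge\frac\eta2\sum_ih_i(t)g_i(t)^2$. Also $1/h_i(t)-1/h_i(t-1)\le h_i(t)g_i(t)^2$. Thus $\boldsymbol h_\infty>0$ and $\boldsymbol g(t)\to0$. By separability, all margins tend to infinity.

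Let $|\boldsymbol w|^2=\sum_iw_i^2/h_{\infty,i}$, with dual norm $|\cdot|_*$, and let $\gamma=1/|\widetilde{\boldsymbol w}|$. The Hessian tends to zero along the steps, so $\mathcal L(t)-\mathcal L(t+1)=(1+o(1))|\boldsymbol g(t)|_*|\boldsymbol v(t)|$. Moreover,
$$|\boldsymbol g(t)|_*\ge-\gamma\widetilde{\boldsymbol w}^T\boldsymbol g(t)\ge(\gamma-o(1))\mathcal L(t).$$
Dividing by $\mathcal L(t)$ and summing gives $-\log\mathcal L(t)\ge(\gamma-o(1))|\boldsymbol w(t)|$. Every margin is eventually at least $-\log(2\mathcal L(t))$. So every limit point of $\boldsymbol w(t)/|\boldsymbol w(t)|$ has all margins at least $\gamma$, and hence equals $\gamma\widetilde{\boldsymbol w}$. ∎

***Proof of Lemma 3.1.*** By definition, $s_i(t)^2/s_i(t+1)^2=1-v_i(t)^2/\eta^2$. Hence both $\log(s_i(t+1)/s_i(t))$ and $1-s_i(t)/s_i(t+1)$ equal $(1+O(\theta))v_i(t)^2/(2\eta^2)$. The first fact gives (4).

By smoothness, $\mathcal L(t)-\mathcal L(t+1)$ differs from $\kappa^{-1}\sum_is_i(t+1)v_i(t)^2$ by at most $\beta\|\boldsymbol v(t)\|^2/2$. This is a relative error of at most $\theta/2$. Together with the second fact, it gives (3). ∎

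***Proof of Lemma 3.2.*** We put $b=1$, so constants stand for multiples of $b$. We add the variables one at a time. In each case the lower bounds never exceed the upper bounds, and $0$ lies between them at $\tau=0$. The motion then extends to the new variable: on an interval where the largest lower bound and the smallest upper bound are affine, clip the value at the left endpoint to these bounds. If all lower bounds are at most $1$ and all upper bounds are nonnegative, the variable stays in $[0,1]$.

A *pulse* is a monotone rise from $0$ to $1$ followed by a monotone fall to $0$. Write $\Phi=\mathsf Q_m\xi_m\cdots\mathsf Q_1\xi_1\,\psi$.

*The clock.* For $i=1,2,3$, add $\rho_i$ with $c-i\le\rho_i\le c$. Then $\rho_i=(\tau-i)_+$. The form $\chi_m=c-2\rho_1+\rho_2$ makes one pulse on $[0,2]$ and vanishes afterwards.

For $d=m,\dots,1$, suppose that $\chi_d$ makes successive pulses and vanishes between them. Add variables with
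$$9\chi_d-i\le P_{d,i}\le9\chi_d\qquad(1\le i\le8),$$
and put $P_{d,0}=9\chi_d$ and $P_{d,9}=0$. During a rise of $\chi_d$ we have $P_{d,i}=(9\chi_d-i)_+$. During the fall we have $P_{d,i}=\min(9-i,9\chi_d)$. So the nine forms $\varphi_{d,i}=P_{d,i-1}-P_{d,i}$ rise from $0$ to $1$ one after another, and then fall in the same order.

For $i\in\{1,3,6,8\}$, add $\pi_{d,i}$ with
$$\pi_{d,i}\ge\varphi_{d,i}-\varphi_{d,i+1},\qquad\pi_{d,i}\le\varphi_{d,i},\qquad\pi_{d,i}\le1-\varphi_{d,i+1}.$$
These four variables make one pulse each, in order, during each rise of $\chi_d$. They vanish at all other times. Put
$$\chi_{d-1}=\pi_{d,1}+\pi_{d,6},\qquad\xi_d=\varphi_{d,5}.$$
Then $\xi_d=0$ during the pulses of $\pi_{d,1},\pi_{d,3}$, and $\xi_d=1$ during those of $\pi_{d,6},\pi_{d,8}$. Since the pulses are nested, $\xi_{d+1},\dots,\xi_m$ are Boolean and constant during each pulse of $\chi_d$, including for $d=0$.

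*The clauses.* For each clause $e$, add $\gamma_e$. It has the lower wall $\gamma_e\ge\ell+\chi_0-1$ for every literal $\ell$ of the clause, where $\ell$ is $\xi_d$ or $1-\xi_d$. Its upper bound is the sum of these literals. Add $V_0$ with $V_0\ge1-\sum_e(1-\gamma_e)$ and $V_0\le\gamma_e$ for all $e$.

At the top of a pulse of $\chi_0$, each $\gamma_e$ is forced to the value of its clause, and so $V_0=\psi(\xi)$. These values persist until $\xi$ changes. In particular, they persist through the next pulse of $\pi_{1,3}$ or $\pi_{1,8}$.

*The quantifiers.* For $d=1,\dots,m$, add $V_d$ with
$$V_{d-1}-1+\pi_{d,3}+\pi_{d,8}\le V_d\le V_{d-1}+1-\pi_{d,3}\qquad\text{if }\mathsf Q_d=\exists,$$
$$V_{d-1}-1+\pi_{d,3}\le V_d\le V_{d-1}+1-\pi_{d,3}-\pi_{d,8}\qquad\text{if }\mathsf Q_d=\forall.$$
The interval contains $V_{d-1}\in[0,1]$, so $V_d$ stays in $[0,1]$. Outside the two pulses the interval contains $[0,1]$, so $V_d$ does not move. The pulse of $\pi_{d,3}$ copies $V_{d-1}$ into $V_d$. The pulse of $\pi_{d,8}$ replaces $V_d$ by $\max(V_d,V_{d-1})$ for $\exists$, and by $\min(V_d,V_{d-1})$ for $\forall$.

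By induction on $d$, after each pulse of $\chi_d$ the variable $V_d$ holds the value of $\mathsf Q_d\xi_d\cdots\mathsf Q_1\xi_1\psi$ at the current outer variables. It keeps this value while level $d+1$ reads it. So $V_m$ is the truth value of $\Phi$ for $\tau\ge2$.

*The output.* Add $y_J\le1$, with trigger $W_*=y_J-2V_m-2(\rho_2-\rho_3)+3$ and twin $W_*+c$. The form $\rho_2-\rho_3$ vanishes until $\tau=2$ and rises to $1$ at $\tau=3$. This gives (i). If $\Phi$ is false, then $V_m+\rho_2-\rho_3\le1$ at all times, so $Y_J=0$ and (ii) holds. ∎

**Estimates used throughout.** We have $N,p\lesssim1$ and $\mathcal L(0)\le N$. Lemma 3.1 and the inequality $l(u)\ge-u$ give
$$\text{all margins}\ge-N,\qquad1\le s_i(t)\lesssim1,\qquad\sum_t\big(\|\boldsymbol v(t)\|^2+\|\boldsymbol g(t)\|^2\big)\lesssim1.\tag{6}$$
By Cauchy–Schwarz, $\|\boldsymbol w(t)\|\lesssim1+\sqrt t$. Since $f=1-e^{-l}\ge l/(1+l)$, the loss of each example is $\lesssim$ its weight.

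We have $|g_U|\lesssim T_K^{-1}$. So for $t\le T_K$ we have $|w_U|\lesssim1$ and $s_U\le2$, and the $U$-term of each margin is $O^*(T_K^{-1})$.

Let $\mathcal L_r$ be the loss of stages $0,\dots,r$ with the $U$-terms deleted, and let $N_r$ be the number of remaining examples. The remaining examples have entries $\lesssim\zeta^{4r+3}=\zeta/\sqrt{T_r}$. Therefore, for $t\le T_r$,
$$\|\boldsymbol g(t)-\nabla\mathcal L_r(\boldsymbol w(t))\|\lesssim\zeta/\sqrt{T_r},\qquad\mathcal L(t)=\mathcal L_r(\boldsymbol w(t))+N_r\log2+O^*(\zeta).\tag{7}$$

**Lemma A.1.** *Suppose that a real sequence has increments at most $1$, and that its increases from values above $a$ total at most $2$. Then it never exceeds the larger of $a$ and its initial value by more than $3$.*

*Proof.* Sum the increments since the last visit to $(-\infty,a]$, or since the start if there was no such visit. ∎

***Proof of Lemma 3.3.*** All times in this proof are at most $T_0$. Put $\nu=\zeta^2$. In one step, an example of weight $f$ in which $y_i$ has coefficient $a$ displaces $y_i$ by
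$$\eta h_i\,\nu\sigma_i^2\,af,\qquad\text{where }1\lesssim\eta h_i\lesssim1.\tag{8}$$
Every polynomial in $k$ is eventually smaller than $Q$. Each $y_i$ changes by at most $\zeta$ per step.

Call an example *idle* at a given time if its margin is at least $Q$. Since $\log T_0=O(k^3)$, all idle weights up to time $T_0$ sum to less than $\zeta$. They displace each $y_i$ by less than $1$ in total.

*Step 1: the beginning of the run.* All coefficients of $y_S$ are nonnegative. So are those of $y_B$, because the walls hold at $(b,c,y)=(1,0,0)$. Thus $y_S$ and $y_B$ never decrease. By (8), and by (7) for the effect of later stages on $z$,
$$|y_B(t)|\le\zeta+Q\nu\sigma_B^2t,\qquad|y_C(t)|,\,|z(t)|\le\zeta+Q\nu\sigma_C^2t.\tag{9}$$

Let $t_1$ be the first time at which $y_S\ge1$. Before then, its driver adds at least $\nu\sigma^2/Q$ per step, so $t_1\le2Q/(\nu\sigma^2)$. At time $t_1$ we have $y_S\le2$ and $|y_B|,|y_C|,|z|\le1$. Apply the margin bound in (6) to one lower and one upper wall of $y_j$. Induction on $j$ gives
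$$|y_j(t_1)|\le2G_j+3kG_{j-1}+N+2\le3G_j.\tag{10}$$

Put $t_B=M^3/(\nu\sigma_B^2)>t_1$. By (9),
$$|y_C(t)|,\,|z(t)|\le\sigma^{11}\qquad(t\le t_B).\tag{11}$$
In this period the second driver adds at least $\nu\sigma_B^2/(QM)$ to $y_B$ per step while $y_B<M$. Hence $y_B(t_B)\ge M$.

*Step 2: a reference path.* Define the *recoil* of $y_i$ as the sum, from time $t_1$ on, of its absolute displacements by walls that do not belong to it. For $y_S,y_B,y_C$ and $z$, all walls count. We prove by induction on time that every recoil is at most $1$. Assume this up to some time. Steps 2–4 concern the interval from $t_1$ to that time.

Only recoil can decrease $y_C$. So $y_C\ge-2$, and $y_C$ is within $1$ of its running maximum since $t_1$. Each driver is idle once its variable is large enough, so Lemma A.1 gives
$$1\le y_S\le2Q,\qquad y_B\le2QM,\qquad y_C\le2QM^2.$$
The later stages displace $z$ by $O^*(\zeta\sigma_C\cdot\zeta^3T_0)\le1$ in total, so $|z|\le3$.

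Let $t_2>t_B$ be the first time at which $y_C\ge2Q$, or $\infty$ if there is none. From $t_2$ on we have $y_C\ge2Q-1$, so the second driver is idle. Define
$$\bar b(t)=\big(y_B(\min(t,t_2))\big)_+,\qquad\bar c(t)=\Big(\max_{t_1\le t'\le t}y_C(t')-2Q-1\Big)_+.$$
Then $|y_B-\bar b|\le2$ and $|y_C-\bar c|\le3Q$. Up to $t_2$ we have $\bar c=0$. From $t_2$ on, $\bar b\ge M$ is constant.

Put $\bar y=\bar b\,Y(\bar c/\bar b)$, with $\bar y=0$ when $\bar c=0$. Every wall has a nonnegative value $\bar W$ at $(\bar b,\bar c,\bar y)$. By the definition of a motion and induction on $j$, the function $Y_j$ is $k^j$-Lipschitz. Hence $\bar y_j$ changes by at most $k^J\zeta$ per step, and its total variation is at most $2k^JQM^2$.

*Step 3: tracking.* Put $e_j=y_j-\bar y_j$. We show by induction on $j$ that
$$|e_j|\le4QG_j.\tag{12}$$
The earlier errors, the input errors, $z$ and the $U$-term change the margin of a wall of $y_j$ by at most $4kQG_{j-1}+4\le G_j/4$. With the sign $+$ for lower walls and $-$ for upper walls, we get
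$$\bar W\pm e_j+\tfrac34G_j\ \le\ \text{margin}\ \le\ \bar W\pm e_j+3QG_j.\tag{13}$$
This has two consequences.

(a) A lower wall is idle unless $e_j\le-1$. An upper wall is idle unless $e_j\ge1$.

(b) If $\bar y_j$ decreases during a step, some upper wall is tight at an intermediate value of $\bar c$. That wall has $\bar W\le k^{J+1}\zeta\le1$ at the start of the step. By (6) and (13), at that time $e_j\le3QG_j+N+1$.

So when $e_j>3QG_j+N+1$, it can increase only through recoil and idle examples. Lemma A.1 and (10) give $e_j\le4QG_j$. The lower bound is symmetric.

*Step 4: the recoil.* By (a), the non-idle walls of $y_j$ all push $e_j$ toward $0$. They do not overshoot, since their total push in one step is less than $1$. Telescoping $|e_j|$ therefore bounds the sum of all absolute displacements of $y_j$ by its own walls by
$$3G_j+2k^JQM^2+3\le M^3.$$
By (8), the weights of these walls sum over time to at most $QM^3/(\nu\sigma_j^2)$.

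Every other variable in these walls has a coefficient at most $M$ in absolute value and a scale $\sigma_i\le M^{-3}\sigma_j$. This includes $z$, whose scale is $\sigma_C$. Each recoil is thus at most $kQ^2M^4M^{-6}\le1/2$. One more step adds less than $1/2$. This closes the induction, so Steps 2 and 3 hold up to $T_0$.

*Step 5: the gradient on pair 0.* Let $D(t)$ be the weight of the trigger minus the weight of its twin. Their margins differ by $y_C-2z$. We have $g_{0^+}=-\frac12\zeta\sigma^8D+O^*(\zeta^3)$, and hence
$$\Big(\sum_{t<T_0}g_{0^+}(t)^2\Big)^{1/2}=\frac{\sigma^8}2\Big(\nu\sum_{t<T_0}D(t)^2\Big)^{1/2}+O^*(\zeta).\tag{14}$$

Suppose $\Phi$ is false. For $t\le t_B$, (11) and $|f'|\le1/4$ give $|D|\le\sigma^{11}$. Afterwards both walls have $\bar W\ge\bar b\ge M$, so they are idle by (12) and (13). Thus $\nu\sum D^2\le2M^3\sigma^{18}$. By (14), $A_0-1=O(M^3\sigma^{34})$, which is at most $\Delta$.

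Suppose $\Phi$ is true, and put $t_3=M^5/(\nu\sigma_C^2)<T_0$. While $y_C<M^2$, the third driver adds at least $\nu\sigma_C^2/(QM^2)$ per step. So $y_C$ reaches $M^2$ by time $t_3$, and $\bar c(t_3)\ge3\bar b(t_3)$. By Lemma 3.2(i) and (12), $y_J$ gains at least $M/2$ between $t_2$ and $t_3$.

Only the trigger and the twin push $y_J$ upward. In this period the twin is idle, since its margin is at least $-N+(2Q-1)-6$. As $\sigma_J=M^{-3}$, (8) gives $\sum_{t_2\le t<t_3}D(t)\ge M^6/\nu$. By Cauchy–Schwarz,
$$\nu\sum_{t<T_0}D(t)^2\ge\frac{M^{12}}{\nu t_3}\ge\sigma^{16}.$$
By (14), $A_0^2\ge1+\sigma^{32}/(5\epsilon)$, so $A_0\ge1+3\Delta$. ∎

**Lemma A.2.** *We have $s_*=R+O(1)$ and $\lambda_\circ=1+o(1)$, and $\lambda_1$ is computable in time polynomial in $k$. Moreover,*
$$s\ge s_0+e\ \Rightarrow\ F_a(s)\le s_*-2e,\qquad s\le s_0-e\ \Rightarrow\ F_a(s)\ge s_*+2e\tag{15}$$
*in each of the following two cases:*

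*(i) $a=\lambda$, $s_0=s_*$ and $0<e\le R/5$;*

*(ii) $a=\lambda_\circ$, $s_0=1+2\Delta$ and $e=\Delta$.*

*Proof.* Write $x=F^{1/a^2}$. The inverse of $F_a$ and its derivative are
$$\phi_a(F)=\frac{E+1-F}{x-1},\qquad\phi_a'(F)=-\frac1{x-1}\Big(1+\frac{x\,\phi_a(F)}{a^2F}\Big).$$
Take $a=\lambda$. As $k\to\infty$ we have $x\to4$ and $\phi_\lambda'\to-1/3$, uniformly for $F\in[R/2,2R]$. Since $\phi_\lambda(R)=R+O(1)$, it follows that $s_*=R+O(1)$.

Equation (5) gives $\lambda_\circ^2=\log s_*/\log x_\circ$, where
$$x_\circ=1+\frac{E+1-s_*}{1+2\Delta}=(3+o(1))R.$$
Thus $\lambda_\circ\to1$, and $|\phi_{\lambda_\circ}'|=O(1/R)$ on $[s_*-1,s_*+1]$.

In both cases, $\phi_a(s_*)=s_0$ and $\phi_a$ is decreasing and $\frac12$-Lipschitz on $[s_*-2e,s_*+2e]$. This proves (15). Finally, $s_*$ is found to polynomially many bits by bisection, and $\lambda_1$ is then obtained from the formula for $\lambda_\circ$. ∎

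***Proof of Lemma 3.4.*** Define the excess loss $\mathcal E_r(t)=\mathcal L_r(\boldsymbol w(t))-4r\log2$. It is nonnegative, because $l(u)+l(-u)\ge2\log2$. By (7) and the monotonicity of $\mathcal L$,
$$\mathcal E_r(T_r)\le\mathcal E_r(t)+O^*(\zeta)\qquad(t\le T_r).\tag{16}$$

*Step 1: stage 0 is exhausted.* Take $y_S=y_B=y_C=1$ and all other coordinates zero. This vector has norm at most $2/(\zeta\sigma_C)$, and its margins in stage 0 are at least $M^{-2}$. Along the run we therefore have $\zeta\sigma^9\mathcal L_0\lesssim\|\nabla\mathcal L_0\|$. By (6) and (7), there is a time $t<T_0$ with $\|\nabla\mathcal L_0\|\lesssim\zeta^2$. Then (16) gives $\mathcal E_0(T_0)\lesssim\zeta\sigma^{-9}\le\delta^2$.

*Step 2: each new pair is balanced.* For every $r\ge0$, the function $\mathcal L_r$ does not depend on $u_r$. By (7), the sequence $g_{r^+}+g_{r^-}$ has $\ell_2$ norm $\lesssim\zeta$ over $t<T_r$. The triangle inequality and (6) give
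$$|s_{r^+}(t)-s_{r^-}(t)|\lesssim\zeta\quad(t\le T_r),\qquad\sum_{t<T_r}(v_{r^+}+v_{r^-})^2\lesssim\zeta^2.\tag{17}$$
For $r\ge1$, the function $\mathcal L_{r-1}$ does not depend on pair $r$ at all. So $s_{r^\pm}(T_{r-1})=1+O^*(\zeta)$.

*Step 3: the links fix the ratio of speeds.* Fix $r\ge1$ and consider $T_{r-1}\le t<T_r$. Call the four coordinates of pairs $r-1$ and $r$ *active*. Let $\boldsymbol V$ be the matrix whose two columns are $(1,1,\lambda_r,-\lambda_r)$ and $(0,0,1,1)$ on the active coordinates and zero elsewhere.

Split $\mathcal L_r=\mathcal L^{\rm o}+\mathcal L^{\rm d}$, where $\mathcal L^{\rm d}$ is the loss of the drivers of stage $r$. Accordingly write $\boldsymbol g=\boldsymbol g^{\rm o}+\boldsymbol g^{\rm d}+\boldsymbol g'$, where $\boldsymbol g'$ is the remainder bounded in (7). By inspection of the examples, $\mathcal L^{\rm o}$ is invariant along both columns of $\boldsymbol V$. Hence $\boldsymbol V^T\boldsymbol g^{\rm o}=0$.

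With $\boldsymbol S=\operatorname{diag}(s_i(t+1))$, define
$$\boldsymbol v^*=-\kappa\boldsymbol V(\boldsymbol V^T\boldsymbol S\boldsymbol V)^{-1}\boldsymbol V^T\boldsymbol g^{\rm d},\qquad\boldsymbol g^*=-\kappa^{-1}\boldsymbol S\boldsymbol v^*-\boldsymbol g^{\rm d}.$$
Here $\boldsymbol v^*$ is the step that rigid links would produce. We have $\boldsymbol V^T\boldsymbol g^*=0$ and
$$\boldsymbol S(\boldsymbol v-\boldsymbol v^*)=-\kappa(\boldsymbol g^{\rm o}-\boldsymbol g^*+\boldsymbol g').$$
Take the inner product with $\boldsymbol v-\boldsymbol v^*$. Both $\boldsymbol g^{\rm o}$ and $\boldsymbol g^*$ are orthogonal to $\boldsymbol v^*$, and $\boldsymbol S\succeq\boldsymbol I$. Young's inequality then gives
$$\langle\boldsymbol g^{\rm o},\boldsymbol v\rangle+\frac{\|\boldsymbol v-\boldsymbol v^*\|^2}{2\kappa}\le\langle\boldsymbol g^*,\boldsymbol v\rangle+\frac\kappa2\|\boldsymbol g'\|^2.\tag{18}$$

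We now bound the sum of $\langle\boldsymbol g^*,\boldsymbol v\rangle$. Let $\boldsymbol w^\perp$ be the component of the active part of $\boldsymbol w$ orthogonal to the columns of $\boldsymbol V$. The links occur with both signs, so (6) bounds $|q_{r-1}|$ and $|q_r-\lambda_ru_{r-1}|$ by $(N+1)\zeta^{-(4r-1)}$. Hence $\|\boldsymbol w^\perp\|\lesssim\zeta^{-(4r-1)}$. Since $\boldsymbol g^*$ is supported on the active coordinates,
$$\langle\boldsymbol g^*(t),\boldsymbol v(t)\rangle=\langle\boldsymbol g^*(t),\boldsymbol w^\perp(t+1)-\boldsymbol w^\perp(t)\rangle.$$

Put $f_t=f(\zeta^{4r+1}u_{r-1}(t))$. The vector $\boldsymbol g^*$ equals $\zeta^{4r+1}f_t$ times a function of the four active accumulators. Because $\boldsymbol V^T\boldsymbol S\boldsymbol V\succeq2\boldsymbol I$, this function and its derivatives are $\lesssim1$. The accumulators are monotone, so their total variation is $\lesssim1$. By (6) and Cauchy–Schwarz, the total variation of $f_t$ is $\lesssim\zeta^{4r+1}\sqrt{T_r}=\zeta^{-1}$.

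Thus the supremum and the total variation of $\boldsymbol g^*$ are $\lesssim\zeta^{4r}$. Summation by parts shows that every partial sum of $\langle\boldsymbol g^*,\boldsymbol v\rangle$ is $O^*(\zeta)$.

Now sum (18). By smoothness, each increment of $\mathcal L^{\rm o}$ is at most $\langle\boldsymbol g^{\rm o},\boldsymbol v\rangle+O^*(\zeta^2)\|\boldsymbol v\|^2$. The margins of stage $r$ are $O^*(\zeta)$ at time $T_{r-1}$. So for $T_{r-1}\le t\le T_r$,
$$\big(\mathcal L^{\rm o}(\boldsymbol w(t))-4r\log2\big)+\frac1{2\kappa}\sum_{T_{r-1}\le\tau<t}\|\boldsymbol v(\tau)-\boldsymbol v^*(\tau)\|^2\le\mathcal E_{r-1}(T_{r-1})+O^*(\zeta).\tag{19}$$
Both terms on the left are nonnegative.

*Step 4: stage $r$ is exhausted.* By (6) and (19), $\sum\|\boldsymbol v^*\|^2\lesssim1$. The first row of $\boldsymbol V^T\boldsymbol S\boldsymbol v^*=-\kappa\boldsymbol V^T\boldsymbol g^{\rm d}$ gives $\zeta^{4r+1}f_t\lesssim\|\boldsymbol v^*(t)\|$. The stage lasts at least $T_r/2$ steps, so at some time $f_t\lesssim\zeta$, and then $\mathcal L^{\rm d}\lesssim\zeta$. Apply (19) at that time and use (16):
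$$\mathcal E_r(T_r)\le\mathcal E_{r-1}(T_{r-1})+O^*(\zeta).$$
The hidden factors do not depend on $r$, and $K\lesssim1$. With Step 1, we get $\mathcal E_r(T_r)\lesssim\delta^2$ for all $r$. By (7) and (19), it follows that $\mathcal L(T_K)=O(K)$ and
$$\mathcal L(T_{r-1})-\mathcal L(T_r)=\mu\log2+O^*(\delta^2),\qquad\sum_{T_{r-1}\le t<T_r}\|\boldsymbol v-\boldsymbol v^*\|^2\lesssim\delta^2.\tag{20}$$

*Step 5: the scalar map.* Write $\omega(t)=v_{(r-1)^+}(t)$. Recall that $\boldsymbol v^*$ lies in the column space of $\boldsymbol V$. By (17) and (20), each of the sequences
$$v_{(r-1)^-}-\omega,\qquad v_{r^+}-\lambda_r\omega,\qquad v_{r^-}+\lambda_r\omega,\qquad v_i\ \ (i\text{ not active})$$
has $\ell_2$ norm $\lesssim\delta$ over the stage.

By (4) and Step 2, the following hold up to errors $O^*(\delta)$. Both accumulators of pair $r$ grow from $1$ to $A_r$. Both accumulators of pair $r-1$ grow from $A_{r-1}$ to $A_{r-1}A_r^{1/\lambda_r^2}$. All other accumulators stay fixed. Substituting in (3) and using (20), we obtain
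$$A_{r-1}\big(A_r^{1/\lambda_r^2}-1\big)+A_r-1=E+O^*(\delta).$$
The left side of (5) has derivative at least $1$ in $F$. Hence $|A_r-F_{\lambda_r}(A_{r-1})|\lesssim\delta$. The claim about $s_{K^-}$ is part of (17). ∎

***Proof of Lemma 3.5.*** Replacing $\lambda_1$ by $\lambda_\circ$ changes the left side of (5), and hence its solution, by $O^*(\zeta)$. After this replacement, the error in Lemma 3.4 is still less than $\Delta/2$.

By Lemma 3.3 and (15), $A_1\le s_*-\Delta$ if $\Phi$ is true, and $A_1\ge s_*+\Delta$ otherwise. By (15), each further stage reverses the sign of $A_r-s_*$. It also turns a lower bound $e\in[\Delta,R/5]$ on $|A_r-s_*|$ into the lower bound $3e/2$. Since $\log(R/\Delta)=O(k^3)$, we have $|A_r-s_*|\ge R/5$ for all $r\ge K-4$.

Recall that $K$ is odd. If $\Phi$ is false, then $A_K\ge s_*+R/5\ge R$.

If $\Phi$ is true, then $A_{K-4}\le s_*-R/5$, and (15) gives $A_{K-3}\ge1.39R$. Equation (5) implies
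$$E+1-4s\le F_\lambda(s)\le(1+E/s)^{\lambda^2},$$
where the first bound uses $(E+1)^{1/\lambda^2}\le5$. We obtain in turn
$$A_{K-2}\le3.9^{\lambda^2}+1=o(R),\qquad A_{K-1}\ge3.9R,\qquad A_K\le2.1^{\lambda^2}+1\le R^{3/5}.$$
Finally, $A_{K-1}\le E+2$. By (5), the value $F=F_\lambda(A_{K-1})$ either exceeds $R$ or satisfies $F^{1/\lambda^2}\ge1+(E+1-R)/(E+2)\ge1.7$. Thus $A_K\ge1.7^{\lambda^2}-1\ge R^{1/3}$. ∎

***Proof of Theorem 3.1.*** Let $s_i=\lim_ts_i(t)$. Problem (2) minimizes $\sum_is_iw_i^2$. By (3) and Lemma 3.4, each accumulator grows by $O(K)$ after time $T_K$. Hence
$$1\le s_U=O(K),\qquad s_{K^\pm}=A_K+O(K).$$

Let $\boldsymbol s'$ be $\boldsymbol s$ with both entries $s_{K^\pm}$ replaced by $A_K$. Consider the vector
$$\frac1{s_U}\boldsymbol e_U+\frac H{A_K}(\boldsymbol e_{K^+}+\boldsymbol e_{K^-}).\tag{21}$$
Its element-wise product with $\boldsymbol s'$ is a positive multiple of $\boldsymbol x_\star$. Its margin on $\boldsymbol x_\star$ is $T_K^{-1}(1/s_U+2H^2/A_K)$. Its margin on every other example is $T_K^{-1}R^2/s_U$, which is larger. By the KKT conditions, a positive multiple $\boldsymbol w'$ of (21) solves (2) with the weights $\boldsymbol s'$.

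The same argument with unit weights shows that $\boldsymbol w_G=\boldsymbol x_\star/\|\boldsymbol x_\star\|$. This vector is within $O(1/H)$ of $\boldsymbol e_{\rm out}$.

Adding the first-order optimality inequalities for $\widetilde{\boldsymbol w}$ and $\boldsymbol w'$ gives
$$\sum_is_i(\widetilde w_i-w_i')^2\le\sum_i(s_i'-s_i)\,w_i'\,(\widetilde w_i-w_i').$$
By Cauchy–Schwarz and $s_i\ge1$,
$$\|\widetilde{\boldsymbol w}-\boldsymbol w'\|\le\max_i\frac{|s_i-s_i'|}{\sqrt{s_i}}\ \|\boldsymbol w'\|.\tag{22}$$
Since $A_K\ge R^{1/3}\ge k^{12}$, the maximum is $O(k^{-2})$. So $\boldsymbol w_A$ is within $O(k^{-2})$ of the direction of (21).

If $\Phi$ is true, the ratio of the first coefficient in (21) to the second is at most $A_K/H\le R^{-1/5}$. If $\Phi$ is false, the inverse ratio is $Hs_U/A_K=O(KR^{-1/5})$. Both quantities are $O(k^{-2})$, which proves the stated bounds. The hardness claim follows from the PSPACE-completeness of deciding $\Phi$. ∎

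***Proof of Proposition 3.1.*** Build the dataset of Theorem 3.1. With an NP oracle, find the minimum value of $\mathcal R(X,\cdot)$ by binary search, and then a minimizer bit by bit. For large $k$, this minimizer makes an angle of less than $45^\circ$ with $\boldsymbol e_{\rm out}$ if $\Phi$ is true, and with $\boldsymbol e_U$ otherwise. These two vectors are orthogonal, so comparing the two inner products decides $\Phi$. If a minimizer can be found in polynomial time, the oracle is unnecessary. ∎

***Proof of Proposition 3.2.*** The rate $\eta'$ is polynomial in $k$, while $\beta$ and all gradients are exponentially small. So Assumption 2 and Lemma 3.1 apply to the run with $\eta'$. By (3), its limiting accumulators lie in $[1,1+k^{-2}]$. Inequality (22) with $\boldsymbol s'=\boldsymbol1$ places its asymptotic direction within $O(k^{-2})$ of $\boldsymbol w_G$, and hence of $\boldsymbol e_{\rm out}$. The claim for $\eta$ is Theorem 3.1. ∎
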